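\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand*{\defeq}{\stackrel{\text{def}}{=}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Approximate convexification of quadratic optimization problems with indicator variables and matrices of bounded memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mixed-integer quadratic optimization with $n$ indicator variables and a possibly dense matrix. We define the \emph{memory} $\omega$ of the matrix as the largest sum of squares of the entries that couple the periods up to a given time with the later ones. Moving average filters of fixed strength have bounded memory, whatever their window. From the matrix alone, we construct a second-order cone inner approximation of the convex hull that has size $n^{O(1+\omega/\varepsilon^2)}$ and error $\varepsilon$ on the unit ball. It yields a $(1+\varepsilon)$-approximation algorithm with the same exponent for $\ell_0$-regularized monitoring problems. For banded matrices and fixed $\omega$ and $\varepsilon$, the work is linear in $n$ and polynomial in the bandwidth. When $\varepsilon$ is small and $\omega/\varepsilon^2$ is large, the exponent is optimal up to a constant factor: unconditionally for semidefinite formulations, and under Gap-ETH for algorithms. If the Frobenius norm that defines the memory is replaced by any Schatten $p$-norm with $p>2$, polynomial-size semidefinite formulations need not exist.
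\end{abstract}

\section{Introduction}

The subject of this paper is the mixed-integer quadratic optimization (MIQO) problem
\begin{equation}\label{eq:miqo}
\min_{\bm x\in\R^n,\ \bm z\in Z}\ h(\bm x,\bm z)\defeq \bm d^\top\bm x+\bm c^\top\bm z+\frac12\bm x^\top\bm Q\bm x
\quad\text{s.t.}\quad \bm x\circ(\bm 1-\bm z)=\bm 0.
\end{equation}
Here $\bm Q\succ \bm 0$, the symbol $\circ$ is the entrywise product, and $Z\subseteq\{0,1\}^n$ is the set of admissible supports. Problem \eqref{eq:miqo} amounts to linear optimization over
$$X_{Q,Z}\defeq\left\{(\bm x,\bm z,x_0)\in\R^n\times Z\times\R:\ x_0\ge\bm x^\top\bm Q\bm x,\ \bm x\circ(\bm 1-\bm z)=\bm 0\right\}.$$
The indexes represent time. We ask how much dependence between the past and the future $\bm Q$ may carry before the convex hull of $X_{Q,Z}$ ceases to have a compact approximation.

\subsection{Monitoring problems with long filters}

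\citet{ghl} study \eqref{eq:miqo} in order to solve the monitoring problem
\begin{equation}\label{eq:monitor}
\min_{\bm x\in\R^n}\ \frac12\|\bm y-\bm x\|^2+\frac12\bm x^\top\bm R\bm x+\mu\|\bm x\|_0,
\end{equation}
where $\bm y$ is a time series, $\bm R\succeq\bm 0$ is a filter and $\mu>0$. Up to a constant, this is \eqref{eq:miqo} with $\bm Q=\bm I+\bm R$, $\bm d=-\bm y$, $\bm c=\mu\bm 1$ and $Z=\{0,1\}^n$. They observe that $X_{Q,Z}$ can be convexified before any data arrive, and they do so with decision diagrams. For matrices of fixed bandwidth $k$ and fixed spectral bounds, they obtain a fully polynomial time approximation scheme (FPTAS) with additive error. Their bound on the size of the diagram is a power of $n\|\bm d\|_\infty^2/\varepsilon$ whose exponent grows linearly with $k$. Their experiments use the moving average filter
\begin{equation}\label{eq:ma}
\bm x^\top\bm R\bm x=\lambda\sum_{i=2}^n\Big(x_i-\frac1{k_i}\sum_{j=1}^{k_i}x_{i-j}\Big)^2,\qquad k_i=\min\{k,i-1\},
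\end{equation}
with $k\in\{2,3\}$. They also report that the condition number hardly changes when the window grows to $k=n=200$. A long window spreads a fixed amount of dependence over many small entries, which suggests that bandwidth overstates the difficulty of the problem.

Related guarantees for \eqref{eq:miqo} also rest on exact sparsity or exact low rank. The unconstrained problem is polynomially solvable for tridiagonal matrices \citep{liu} and for trees \citep{bh24}. For bounded treewidth, \citet{bc} give an approximation scheme, and \citet{bh26} give an exact algorithm that is efficient under volume growth and margin conditions. \citet{choi} extend decision diagrams to low-rank, tree and inverse-tree structures. They also obtain approximate diagrams of linear size when $\bm Q$ or $\bm Q^{-1}$ is sparse, with polynomial volume growth and bounded boundary size. For fixed bandwidth, \citet{fg} construct inner approximations of the hull that are exact with high probability over random data. For \eqref{eq:ma} with $k=\sqrt n$, the treewidth and the ranks of the off-diagonal blocks are of order $\sqrt n$, so these results do not give polynomial bounds.

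\subsection{Overview of the results}

We replace bandwidth with the following quantity.

\begin{definition}[Memory]
For $1\le\ell<n$, the $\ell$-th \emph{cut block} of $\bm Q$ is $(Q_{ij})_{i\le\ell<j}$. The \emph{memory} of $\bm Q$ is the largest squared Frobenius norm of a cut block,
$$\omega(\bm Q)\defeq\max_{1\le\ell<n}\ \sum_{i\le\ell<j}Q_{ij}^2 .$$
\end{definition}

If the spectrum of $\bm Q$ lies in a fixed positive interval, the memory is within constant factors of the largest mutual information between the past and the future of a Gaussian process with precision matrix $\bm Q$. Filter \eqref{eq:ma} has memory at most $32\lambda^2$ for all $k$ and $n$.

\begin{definition}[$\varepsilon$-formulation]
A convex set $K\subseteq\conv(X_{Q,Z})$ is an \emph{$\varepsilon$-formulation} if it contains $(\bm x,\bm z,\bm x^\top\bm Q\bm x+\varepsilon)$ for every feasible point $(\bm x,\bm z)$ of \eqref{eq:miqo} with $\|\bm x\|\le1$.
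\end{definition}

The bound on $\bm x$ is a normalization. If $\bm Q\succeq\bm I$ and $\|\bm d\|\le1$, as in \eqref{eq:monitor} with standardized data, then optimal solutions satisfy $\|\bm x\|\le1$. Minimizing $\bm d^\top\bm x+\bm c^\top\bm z+x_0/2$ over $K$ then gives the optimal value within $\varepsilon/2$, for every $\bm c$.

For $Z=\{0,1\}^n$ and memory at most $\omega$, our results are as follows.
\begin{enumerate}
\item There is an $\varepsilon$-formulation given by a second-order cone program (SOCP) of size $n^{O(1+\omega/\varepsilon^2)}$, computed without knowledge of $\bm c$ and $\bm d$ (Theorem~\ref{thm:hull}).
\item For fixed $\omega$, problem \eqref{eq:monitor} has a deterministic polynomial time approximation scheme with \emph{relative} error $\varepsilon$ and the same exponent (Theorem~\ref{thm:ptas} and Corollary~\ref{cor:monitor}). For bandwidth $k$ and fixed $\omega$ and $\varepsilon$, the work is linear in $n$ and polynomial in $k$ (Corollary~\ref{cor:banded}).
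\item For small $\varepsilon$ and large $\omega/\varepsilon^2$, some matrices with $\bm I\preceq\bm Q\preceq3\bm I$ require semidefinite $\varepsilon$-formulations of size $n^{\Omega(\omega/\varepsilon^2)}$. Under the gap exponential time hypothesis (Gap-ETH), the same bound holds for running time (Theorem~\ref{thm:lower}).
\item The Frobenius norm is the threshold among Schatten norms. For every $p>2$, a bound on the Schatten $p$-norms of the cut blocks does not ensure semidefinite formulations of polynomial size, even for a fixed small $\varepsilon$ (Theorem~\ref{thm:schatten}).
\end{enumerate}
Theorems~\ref{thm:hull} and \ref{thm:ptas} also cover sets $Z$ with decision diagrams of bounded width, such as the contiguity constraints of \citet{ghl} with a fixed batch length. These are complexity results. The constants in our exponents are large, and for a fixed bandwidth the FPTAS has a much better dependence on $\varepsilon$.

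The construction bisects the time horizon recursively, as in hierarchical matrices \citep{hack} and AND/OR search \citep{dm}. At each bisection it guesses a few sampled coordinates of $\bm x$ and uses them to estimate the influence of one side on the other. Guessing samples is the idea behind the schemes of \citet{akk} for dense discrete problems; see also \citet{fk} and, for rounding by conditioning, \citet{brs}. The estimator is the importance sampling of \citet{dkm}.

The new difficulty is that errors from $\Theta(\log n)$ levels accumulate, while polynomial size allows only a constant number of bits per level. We resolve it with two ingredients. A convex penalty bounds the rounding error of all levels jointly (Proposition~\ref{prop:round}). A suitable choice of bisections keeps the total sampling variance at $O(\omega)$, with no logarithmic factor (Lemma~\ref{lem:plans}).

\subsection{Outline and notation}

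In \S\ref{sec:memory} we bound the memory of common matrices. In \S\ref{sec:dd} we introduce the diagrams and their conic formulation, and in \S\ref{sec:hull} we construct a diagram of polynomial size. The algorithms are in \S\ref{sec:ptas} and the lower bounds in \S\ref{sec:lower}.

\subsubsection*{Notation}
We assume $n\ge2$, and write $[n]=\{1,\dots,n\}$ and $[i,j]=\{i,\dots,j\}$ for indexes. The $i$-th basis vector is $\bm e_i$, and $\bm x|_I$ is $\bm x$ with the entries outside $I$ set to zero. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The Schatten $p$-norm is the $\ell_p$-norm of the singular values, and $p=2$ gives the Frobenius norm $\|\cdot\|_F$. Powers of $2$ or $4$ may have negative exponents, and $0/0=0$. Inputs to algorithms are rational, and $\omega>0$ is a rational upper bound on $\omega(\bm Q)$.

The set $Z\neq\emptyset$ is given by a binary decision diagram. This is a graph with $n$ layers of arcs, each arc carrying a value in $\{0,1\}$, whose paths through all the layers spell out exactly the points of $Z$. We let $W$ be the largest number of arcs in a layer, so that $W=2$ for $Z=\{0,1\}^n$.

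\section{Background on the memory of a matrix}\label{sec:memory}

\begin{example}[Low rank and decay]
If every cut block has rank at most $k$, then $\omega(\bm Q)\le k\|\bm Q\|^2$. This covers bandwidth $k$, and diagonal matrices plus matrices of rank $k$. If instead $|Q_{ij}|\le q_{|i-j|}$, then $\omega(\bm Q)\le\sum_t tq_t^2$. Since $\sqrt{\omega(\cdot)}$ is a seminorm, sums of such matrices are covered too. \hfill$\blacksquare$
\end{example}

\begin{example}[Filters]\label{ex:filters}
Let $\bm Q=\bm I+\lambda\bm D^\top\bm D$ with $\bm D$ lower triangular, and let $P=[\ell]$ and $F=[n]\setminus P$. The cut block is $\lambda(\bm D_{FP})^\top\bm D_{FF}$, so its squared Frobenius norm is at most $\lambda^2\|\bm D\|^2\|\bm D_{FP}\|_F^2$.

Consider \eqref{eq:ma}. The rows with $i-1\le k$ contribute at most $\sum_{t\ge\ell}\ell/t^2\le2$ to $\|\bm D_{FP}\|_F^2$. At most $k$ other rows contribute, each at most $1/k$. The averages in the first group of rows form a matrix of norm at most $2$, by Hardy's inequality. Those in the second group form a doubly substochastic matrix. Hence $\|\bm D\|\le1+\sqrt5$ and $\omega(\bm Q)\le32\lambda^2$.

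Consider next a weighted average $(\bm D\bm x)_i=x_i-\sum_{j=1}^{i-1}a_jx_{i-j}$ with $a_1\ge a_2\ge\dots\ge0$ and $\sum_ja_j\le1$. Then $\|\bm D\|\le2$ and $ja_j\le1$, so $\|\bm D_{FP}\|_F^2\le\sum_jja_j^2\le1$. Hence $\omega(\bm Q)\le4\lambda^2$. \hfill$\blacksquare$
\end{example}

For stationary processes, the link between such sums of squares and information is classical \citep{ir}. We record a finite version, which serves only to interpret the results.

\begin{proposition}
Suppose $\bm I\preceq\bm Q\preceq\kappa\bm I$. Let $\mathcal I_\ell$ be the mutual information between the first $\ell$ and the last $n-\ell$ coordinates of a Gaussian vector with covariance $\bm Q^{-1}$. Then
$$\frac{\omega(\bm Q)}{2\kappa^2}\le\max_\ell\mathcal I_\ell\le\frac{\kappa\,\omega(\bm Q)}2 .$$
\end{proposition}
\begin{proof}
We have $\mathcal I_\ell=-\frac12\sum_j\ln(1-s_j^2)$, where the $s_j$ are the singular values of $\bm Q_{PP}^{-1/2}\bm Q_{PF}\bm Q_{FF}^{-1/2}$. The Schur complement $\bm Q_{PP}-\bm Q_{PF}\bm Q_{FF}^{-1}\bm Q_{FP}$ dominates $\bm I\succeq\bm Q_{PP}/\kappa$, so $1-s_j^2\ge1/\kappa$. Thus $s_j^2\le-\ln(1-s_j^2)\le\kappa s_j^2$. Finally, $\kappa^{-2}\|\bm Q_{PF}\|_F^2\le\sum_js_j^2\le\|\bm Q_{PF}\|_F^2$.
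\end{proof}

\section{Bisection diagrams for MIQO}\label{sec:dd}

\subsection{Definition and formulation}

A standard decision diagram fixes the variables from left to right. Our diagrams fix one variable in an interval and then treat the two remaining pieces separately.

\begin{definition}[Bisection diagram]
A \emph{bisection diagram} is a finite rooted forest with node set $V$. Each node $a$ stores an interval $I_a\subseteq[n]$, a \emph{pivot} $m_a\in I_a$, a value $\nu_a\in\{0,1\}$ and a vector $\bm g_a\in\R^n$ supported on $I_a$. The \emph{sides} of $a$ are the nonempty sets among $\{i\in I_a:i<m_a\}$ and $\{i\in I_a:i>m_a\}$. Every root has interval $[n]$, and the interval of every child of $a$ is a side of $a$.

A \emph{selection} consists of one root and, recursively, one child for each side of each selected node. It contains exactly one node with each pivot, and so it encodes a vector $\bm z$ through $z_{m_a}=\nu_a$. The diagram is \emph{valid} if every selection encodes a point of $Z$.
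\end{definition}

We write $b\preceq a$ if $b=a$ or $b$ is a descendant of $a$. Let $\bm L$ be the strictly lower triangular part of $\bm Q$. Node $a$ \emph{splits} a pair $i<j$ if $i,j\in I_a$ and $i\le m_a\le j$. Let $\bm L^a$ keep the entries $L_{ji}$ of the pairs split by $a$, and be zero elsewhere. In a selection each pair is split by exactly one node, so the matrices $\bm L^a$ of a selection sum to $\bm L$. The vector $\bm g_a$ is meant as a guess for $\bm L^a\bm x$.

To obtain relative errors later, we allow a vector $\bm o\in\R^n$ of ``off'' values and use the logical condition $z_i=0\Rightarrow x_i=o_i$. Problem \eqref{eq:miqo} has $\bm o=\bm 0$. Let $P(\bm o)$ be the polytope of all $(\bm r,\bm w)\in\R^V\times\R^V$ with
\begin{subequations}\label{eq:flow}
\begin{align}
&\sum_{a\text{ root}}r_a=1,\qquad \sum_{b\text{ child of }a:\ I_b=I}r_b=r_a &&\text{for each $a\in V$ and each side $I$ of $a$},\label{eq:flow1}\\
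&|w_a|\le r_a,\qquad (1-\nu_a)(w_a-o_{m_a}r_a)=0&&\text{for each $a\in V$}.
\end{align}
\end{subequations}
Define the linear expressions
\begin{align*}
\bm x(\bm w)&=\sum_{a\in V}w_a\bm e_{m_a},& \bm z(\bm r)&=\sum_{a\in V}\nu_ar_a\bm e_{m_a},\\
\bm v_a&=\sum_{b\preceq a}w_b\bm e_{m_b},& \bm\rho_a&=\sum_{b\preceq a}\big(\bm L^b\bm v_b-r_b\bm g_b\big).
\end{align*}
Given $\eta>0$, let
\begin{equation}\label{eq:F}
F(\bm r,\bm w)\defeq\sum_{a\in V}\Big((Q_{m_am_a}+\eta)\frac{w_a^2}{r_a}+2\bm g_a^\top\bm v_a\Big)+\frac{\Pi(\bm r,\bm w)}{\eta},
\qquad \Pi(\bm r,\bm w)\defeq\sum_{a\in V}\frac{\|\bm\rho_a\|^2}{r_a}.
\end{equation}
On $P(\bm o)$, $r_a=0$ forces $w_a=0$ and $\bm\rho_a=\bm 0$. The function $F$ is convex, and its epigraph has an SOCP representation with $O(n|V|)$ variables, constraints and total cone dimension. The penalty $\Pi$ charges each node for the \emph{sum} of the errors of the guesses below it, so these errors are allowed to cancel.

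\subsection{Rounding}

Given $(\bm r,\bm w)\in P(\bm o)$, draw a random selection as follows. Pick root $a$ with probability $r_a$. For each side of a selected node $a$, independently pick a child $b$ on that side with probability $r_b/r_a$. Node $a$ is then selected with probability $r_a$. Set $\hat x_{m_a}=w_a/r_a$ and $\hat z_{m_a}=\nu_a$ for the selected nodes. If the diagram is valid, then $\bm{\hat z}\in Z$. Moreover, $\hat z_i=0$ implies $\hat x_i=o_i$, and we have $\E\bm{\hat x}=\bm x(\bm w)$ and $\E\bm{\hat z}=\bm z(\bm r)$.

\begin{proposition}\label{prop:round}
Let $(\bm r,\bm w)\in P(\bm o)$.
\begin{enumerate}
\item The rounded point satisfies $\E[\bm{\hat x}^\top\bm Q\bm{\hat x}]\le F(\bm r,\bm w)$.
\item If $w_a=r_ax_{m_a}$ for some $\bm x\in\R^n$ and all $a$, then $F(\bm r,\bm w)\le\bm x^\top\bm Q\bm x+2\eta\|\bm x\|^2+2\Pi(\bm r,\bm w)/\eta$.
\end{enumerate}
\end{proposition}
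\begin{proof}
Discard the nodes with $r_a=0$. The vector $\bm{\bar v}_a=\bm v_a/r_a$ is the mean of $\bm{\hat x}|_{I_a}$ given that $a$ is selected. Given this event, $\hat x_i$ and $\hat x_j$ are independent for each pair split by $a$. Therefore
\begin{equation}\label{eq:expect}
\E[\bm{\hat x}^\top\bm Q\bm{\hat x}]=\sum_a\Big(Q_{m_am_a}\frac{w_a^2}{r_a}+2\bm{\bar v}_a^\top\bm L^a\bm v_a\Big).
\end{equation}
Let $\bm\Delta_b=\bm{\bar v}_b$ if $b$ is a root, and $\bm\Delta_b=\bm{\bar v}_b-\bm{\bar v}_a|_{I_b}$ if $b$ is a child of $a$. On $I_b$ we have $\bm{\bar v}_b=\sum_{a\succeq b}\bm\Delta_a$. Since $\bm L^b\bm v_b-r_b\bm g_b$ is supported on $I_b$,
\begin{equation}\label{eq:parts}
\sum_b\big(\bm{\bar v}_b^\top\bm L^b\bm v_b-\bm g_b^\top\bm v_b\big)=\sum_b\bm{\bar v}_b^\top\big(\bm L^b\bm v_b-r_b\bm g_b\big)=\sum_a\bm\Delta_a^\top\bm\rho_a .
\end{equation}
The children $b$ of $a$ on a side $I$ satisfy $\sum_br_b=r_a$ and $\sum_br_b\bm{\bar v}_b=r_a\bm{\bar v}_a|_I$. Hence
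$$\sum_br_b\|\bm\Delta_b\|^2=\sum_br_b\|\bm{\bar v}_b\|^2-r_a\big\|\bm{\bar v}_a|_I\big\|^2 .$$
Sum this identity over all nodes and sides, and add the terms of the roots. Only the pivot coordinates remain:
\begin{equation}\label{eq:energy}
\sum_ar_a\|\bm\Delta_a\|^2=\sum_a\frac{w_a^2}{r_a}.
\end{equation}
Let $S=\eta\sum_aw_a^2/r_a+\Pi/\eta$. By \eqref{eq:F}--\eqref{eq:parts},
$$F-\E[\bm{\hat x}^\top\bm Q\bm{\hat x}]=S-2\sum_a\bm\Delta_a^\top\bm\rho_a .$$
Since $2|\bm\Delta_a^\top\bm\rho_a|\le\eta r_a\|\bm\Delta_a\|^2+\|\bm\rho_a\|^2/(\eta r_a)$, identity \eqref{eq:energy} shows that the right-hand side lies between $0$ and $2S$. This proves the first claim. In the second claim $\bm{\hat x}=\bm x$ surely, so $\sum_aw_a^2/r_a=\|\bm x\|^2$.
\end{proof}

The first claim holds however poor the guesses $\bm g_a$ are, and neither claim depends on the depth of the diagram. It remains to build a small diagram in which each feasible point can be represented with a small penalty.

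\section{Convexification}\label{sec:hull}

\begin{theorem}\label{thm:hull}
Let $\bm Q\succ\bm 0$ have memory at most $\omega$, let $Z$ have a decision diagram with at most $W$ arcs per layer, and let $\varepsilon>0$. Then $X_{Q,Z}$ has an $\varepsilon$-formulation that is the projection of an SOCP of size
$$n^{O(1+\omega/\varepsilon^2+\log W)}.$$
It can be computed deterministically from $\bm Q$, $Z$, $\omega$ and $\varepsilon$, in time polynomial in this size and in the length of the input.
\end{theorem}

We first choose the intervals and pivots, and then the guesses.

\subsection{Choosing the pivots}

Let $M$ be the least power of two with $M\ge2n$. A \emph{plan} has two components. The first is a binary search tree on $[n]$. We write $I_m$ for the interval formed by the subtree of $m$, and $\bm L^m$ for the matrix associated in \S\ref{sec:dd} with interval $I_m$ and pivot $m$. The second is, for each $m$, a probability distribution $\bm q^m$ on $\{i\in I_m:i\le m\}$ whose entries are positive multiples of $1/M$. Only these indexes can have $\bm L^m\bm e_i\ne\bm 0$.

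If $i$ is drawn from $\bm q^m$, then $(x_i/q_i^m)\bm L^m\bm e_i$ has mean $\bm L^m\bm x$. The second moments of these estimators, summed over $m$, equal $\sum_i\Lambda_ix_i^2$, where
$$\Lambda_i\defeq\sum_{m:\ i\in I_m,\ i\le m}\frac{\|\bm L^m\bm e_i\|^2}{q_i^m}$$
is the \emph{load} of $i$. Let $H=\log_{4/3}(2n)$.

\begin{lemma}\label{lem:oneplan}
Given a rational probability vector $\bm p$ with all $p_i\ge1/(2n)$, one can compute in polynomial time a plan of depth at most $H$ with $\sum_ip_i\Lambda_i\le120\,\omega$.
\end{lemma}
\begin{proof}
Write $p(I)=\sum_{i\in I}p_i$. We build the tree from the top. Consider an interval $I$ and a candidate pivot $m\in I$. Comparison with $\int t^{-1/2}dt$ gives $\sum_{i\in I,\,i\le m}p_i/\sqrt{p([i,m])}\le2\sqrt{p(I)}$. Hence the numbers
$$\frac{p_i}{4\sqrt{p(I)\,p([i,m])}},\qquad i\in I,\ i\le m,$$
sum to at most $1/2$. Round them up to multiples of $1/M$, which adds at most $1/2$, and give the remaining probability to $m$. This defines $\bm q^m$. The contribution of this node to $\sum_ip_i\Lambda_i$ is
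$$C(I,m)\defeq\sum_{i\in I,\,i\le m}\frac{p_i\|\bm L^m\bm e_i\|^2}{q_i^m}\le4\sqrt{p(I)}\sum_{\substack{i<j\text{ in }I\\ i\le m\le j}}Q_{ij}^2\sqrt{p([i,j])}.$$

Call $m$ \emph{central} if each side has mass at most $\frac34p(I)$. The other indexes form a prefix and a suffix of $I$, each of mass less than $\frac14p(I)$. So the central indexes have mass at least $\frac12p(I)$. Choose a central $m$ that minimizes $C(I,m)$, and recurse on its sides. Masses shrink by a factor $3/4$ at each step and stay at least $1/(2n)$, so the depth is at most $H$. Averaging over the central indexes with weights $p_m$ shows that the chosen pivot has
$$C(I,m)\le8\sum_{i<j\text{ in }I}Q_{ij}^2\,p([i,j])\sqrt{\frac{p([i,j])}{p(I)}} .$$

The intervals of the tree that contain a given pair $i<j$ form a chain. Their masses are at least $p([i,j])$ and grow by a factor of at least $4/3$ along the chain. The square roots therefore sum to at most $\sum_{t\ge0}(3/4)^{t/2}<7.5$, and
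$$\sum_ip_i\Lambda_i\le60\sum_{i<j}Q_{ij}^2\,p([i,j])=60\sum_{\ell=1}^np_\ell\sum_{\substack{i<j\\ i\le\ell\le j}}Q_{ij}^2\le120\,\omega .$$
The last step holds because each pair with $i\le\ell\le j$ belongs to cut block $\ell-1$ or cut block $\ell$.
\end{proof}

A plan adapted to $p_i\approx x_i^2$ would serve the point $\bm x$, but $\bm x$ is not known offline. The multiplicative weights method \citep{ahk} gives a short list that serves all points.

\begin{lemma}\label{lem:plans}
One can compute in polynomial time $n^2$ plans of depth at most $H$ such that, for each $\bm x$ with $\|\bm x\|\le1$, one of them has $\sum_i\Lambda_ix_i^2\le480\,\omega$.
\end{lemma}
\begin{proof}
Start with $\bm\chi=\bm 1$ and repeat the following step $n^2$ times. Apply Lemma~\ref{lem:oneplan} with $p_i=\frac12(\chi_i/\|\bm\chi\|_1+1/n)$, and multiply each $\chi_i$ by $1+\Lambda_i/(240n\omega)$.

In each step $\Lambda_i\le240n\omega$ and $\sum_i\chi_i\Lambda_i\le240\omega\|\bm\chi\|_1$. Thus $\|\bm\chi\|_1$ grows by a factor of at most $1+1/n$ per step, and ends at most $ne^n$. Let $\bar\Lambda_i$ be the average load of $i$ over the steps. Since $1+t\ge2^t$ for $0\le t\le1$, the final $\chi_i$ is at least $2^{n\bar\Lambda_i/(240\omega)}$. Hence
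$$\bar\Lambda_i\le240\,\omega\,\frac{n+\ln n}{n\ln2}\le480\,\omega .$$
The average of $\sum_i\Lambda_ix_i^2$ over the plans is therefore at most $480\,\omega$.
\end{proof}

\subsection{Compressing the guesses}

Set $\eta=\varepsilon/4$ and $N=\lceil10^5\omega/\eta^2\rceil$. Each guess will be an average of $N$ one-bit estimates.

\paragraph{Scenarios.} Fix a plan from Lemma~\ref{lem:plans}. A \emph{scenario} is a pair $u=(m,\beta)$, where $\beta$ is a binary string whose length is the depth of $m$. Its weight is $\pi_u=2^{-|\beta|}$, so the weights of the scenarios with a given pivot sum to one. The scenarios form a tree $\mathcal S$: the children of $(m,\beta)$ are $(m',\beta0)$ and $(m',\beta1)$, for each child $m'$ of $m$. Let $u_0$ be its root. We have $|\mathcal S|\le n2^H=n^{O(1)}$. As in the sparse sampling trees of \citet{kmn}, each scenario receives its own samples.

\paragraph{Samples.} For each $u=(m,\beta)$ and $t\in[N]$ we need an index $i(u,t)$ with distribution $\bm q^m$, and these indexes must be pairwise independent. Take the smallest field of characteristic two with at least $\max\{M,N|\mathcal S|\}$ elements, and name the pairs $(u,t)$ by distinct elements $\zeta$. A \emph{seed} is a pair $(\zeta_0,\zeta_1)$ of field elements. For a uniform seed, the values $\zeta_0+\zeta_1\zeta$ are uniform and pairwise independent. Since $M$ divides the size of the field, each value can be mapped to an index with the required distribution. There are $(nN)^{O(1)}$ seeds.

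Given the seed, let $\tau_{ut}$ be the least power of two that is at least $\|\bm L^m\bm e_{i(u,t)}\|$, and let $\bm f_{ut}=\bm L^m\bm e_{i(u,t)}/\tau_{ut}$. If this column is zero, set $\tau_{ut}=0$ and $\bm f_{ut}=\bm 0$. Then $\|\bm f_{ut}\|\le1$, and $\bm f_{ut}$ is supported on $I_m$. The entries of $\bm L\bm e_i$ all lie in cut block $i$, so $\tau_{ut}\le2\sqrt\omega$.

\paragraph{The diagram.} Let $\sigma_0$ be the least power of four that is at least $\sqrt\omega$. Each node $a$ records a plan, a seed, a scenario $u=(m,\beta)$, a \emph{state} $\bm s\in\R^N$, and an arc in layer $m$ of the diagram of $Z$. We set $I_a=I_m$ and $m_a=m$, let $\nu_a$ be the value of the arc, and let
$$\bm g_a=\frac1N\sum_{t=1}^Ns_t\bm f_{ut}.$$
The nodes are generated as follows.
\begin{itemize}
\item The roots have scenario $u_0$. There is one for each plan, seed, arc and state $\bm s$ such that every $|s_t|$ is a power of four between $\sigma_0$ and $8M\sigma_0$.
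\item Children inherit the plan and the seed. A node with scenario $u$ and state $\bm s$ has one child for each child $u'$ of $u$, each state $\bm s'$ with all $s'_t/s_t\in\{\pm\frac14,\pm1,\pm4\}$, and each compatible arc. An arc is compatible if it meets every arc in an adjacent layer that is stored by an ancestor of the new node.
\end{itemize}
Thus a state is updated by a sign and a change of step size, as in adaptive delta modulation \citep{jayant}.

In a selection, the node that splits the pair $m<m+1$ has one of these indexes as its pivot, and it is an ancestor of the node with the other. The selected arcs therefore form a path, and the diagram is valid. There are $(nN)^{O(1)}O(\log n)^NW$ roots, each node has at most $4\cdot6^NW$ children, and the depth is at most $H$. Consequently
\begin{equation}\label{eq:size}
|V|=n^{O(N+\log W)}=n^{O(1+\omega/\varepsilon^2+\log W)} .
\end{equation}

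\begin{proposition}\label{prop:complete}
Let $\bm z\in Z$ and $\|\bm x\|\le1$, and suppose that $x_i=o_i$ whenever $z_i=0$. For the diagram above there is $(\bm r,\bm w)\in P(\bm o)$ with $\bm x(\bm w)=\bm x$, $\bm z(\bm r)=\bm z$ and $F(\bm r,\bm w)\le\bm x^\top\bm Q\bm x+\varepsilon$.
\end{proposition}
\begin{proof}
Fix a plan with $\sum_i\Lambda_ix_i^2\le480\omega$ and a path that encodes $\bm z$. We choose the seed and the states at random and show that $\E\Pi\le\eta^2$.

\medskip\noindent\textbf{Estimates.} Draw the seed uniformly. For $u=(m,\beta)$ and $i=i(u,t)$, let $\psi_{ut}=\tau_{ut}x_i/q_i^m$. Then $\E[\psi_{ut}\bm f_{ut}]=\bm L^m\bm x$ and $|\psi_{ut}|\le2M\sigma_0$. For each $t$,
\begin{equation}\label{eq:psi}
\sum_u\pi_u\E\psi_{ut}^2\le4\sum_i\Lambda_ix_i^2\le1920\,\omega .
\end{equation}

\noindent\textbf{Step sizes.} Let $\bar\psi_{ut}$ be the least power of four that is at least $|\psi_{ut}|$, with $\bar\psi_{ut}=0$ if $\psi_{ut}=0$. With $\dist$ denoting distance in $\mathcal S$, define
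$$\sigma_{ut}=\max\Big\{\sigma_0\,4^{-\dist(u,u_0)},\ \max_{u'\in\mathcal S}\bar\psi_{u't}\,4^{-\dist(u,u')}\Big\}.$$
This is a power of four with $\sigma_{ut}\ge|\psi_{ut}|$. Its values at adjacent scenarios have ratio $\frac14$, $1$ or $4$, and $\sigma_0\le\sigma_{u_0t}\le8M\sigma_0$.

A scenario $u'$ has at most one parent, of weight $2\pi_{u'}$, and at most four children, each of weight $\pi_{u'}/2$. By induction, the scenarios at distance $j$ from $u'$ have total weight at most $4^j\pi_{u'}$. Thus $\sum_u\pi_u16^{-\dist(u,u')}\le\frac43\pi_{u'}$. Bound the squared maximum by the sum of the squares, and use $\sigma_0^2\le16\omega$, $\bar\psi_{ut}^2\le16\psi_{ut}^2$ and \eqref{eq:psi}. This gives
\begin{equation}\label{eq:sigma}
\sum_u\pi_u\E\sigma_{ut}^2\le\frac43\,(16+16\cdot1920)\,\omega\le5\cdot10^4\,\omega .
\end{equation}

\noindent\textbf{Flow.} Given the seed, draw $s_{ut}\in\{\sigma_{ut},-\sigma_{ut}\}$ with mean $\psi_{ut}$, independently over all $(u,t)$. The states $(s_{ut})_{t\in[N]}$ and the arcs of the fixed path determine a node $a(u)$ for each scenario $u$, in a way that preserves the parent relation. Set $r_{a(u)}=\pi_u$, set $r_a=0$ at all other nodes, and let $w_a=r_ax_{m_a}$. Each side of $a(u)$ has exactly two children with positive flow, each carrying $\pi_u/2$. Hence $(\bm r,\bm w)\in P(\bm o)$, $\bm x(\bm w)=\bm x$ and $\bm z(\bm r)=\bm z$.

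\medskip\noindent\textbf{Penalty.} For $u=(m,\beta)$ let $\bm\xi_{ut}=\bm L^m\bm x-s_{ut}\bm f_{ut}$. Since $\bm v_{a(u)}=\pi_u\bm x|_{I_m}$,
$$\bm\rho_{a(u)}=\frac1N\sum_{u'\preceq u}\sum_{t=1}^N\pi_{u'}\bm\xi_{u't}.$$
Each $\bm\xi_{ut}$ has mean zero, so $\E\|\bm\xi_{ut}\|^2\le\E\|s_{ut}\bm f_{ut}\|^2\le\E\sigma_{ut}^2$. Distinct vectors $\bm\xi_{ut}$ are uncorrelated. Indeed, they are independent given the seed, and their conditional means $\bm L^m\bm x-\psi_{ut}\bm f_{ut}$ are centered functions of the pairwise independent indexes $i(u,t)$. Therefore
\begin{equation}\label{eq:penalty}
\E\Pi\le\frac1{N^2}\sum_{t=1}^N\sum_{u'}\pi_{u'}\E\sigma_{u't}^2\sum_{u\succeq u'}\frac{\pi_{u'}}{\pi_u}\le\frac{10^5\omega}N\le\eta^2,
\end{equation}
where we used \eqref{eq:sigma} and $\sum_{u\succeq u'}\pi_{u'}/\pi_u\le2$. Some outcome thus has $\Pi\le\eta^2$. For this outcome, Proposition~\ref{prop:round} gives $F\le\bm x^\top\bm Q\bm x+4\eta=\bm x^\top\bm Q\bm x+\varepsilon$.
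\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hull}]
Let $K=\{(\bm x(\bm w),\bm z(\bm r),x_0):(\bm r,\bm w)\in P(\bm 0),\ x_0\ge F(\bm r,\bm w)\}$. By the first claim of Proposition~\ref{prop:round}, each point of $K$ is the mean of a finitely supported distribution on $X_{Q,Z}$. Together with Proposition~\ref{prop:complete}, this shows that $K$ is an $\varepsilon$-formulation. Its size is bounded by \eqref{eq:size}. The construction enumerates all plans and seeds and uses only rational numbers of polynomial length.
\end{proof}

\begin{remark}
In the diagrams of \citet{ghl}, a feasible point is represented by a single path. Here it is represented by a fractional flow that is halved at every level. This is why the innermost sum in \eqref{eq:penalty} is at most $2$. With a single scenario per pivot that sum would be of order $\log n$, and the argument would give only quasi-polynomial size. \hfill$\blacksquare$
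\end{remark}

\section{A polynomial time approximation scheme}\label{sec:ptas}

\subsection{Matrices of bounded memory}

The diagram does not depend on $\bm o$. We may therefore translate and rescale the variables after seeing the data, and measure the error from any reference point.

\begin{theorem}\label{thm:ptas}
Under the assumptions of Theorem~\ref{thm:hull}, there is a deterministic algorithm that, given $\bm c$, $\bm d$ and $\bm x^\circ$, returns a feasible point $(\bm{\hat x},\bm{\hat z})$ of \eqref{eq:miqo} such that
\begin{equation}\label{eq:guarantee}
h(\bm{\hat x},\bm{\hat z})\le h(\bm x,\bm z)+\varepsilon\|\bm x-\bm x^\circ\|^2\qquad\text{for all feasible }(\bm x,\bm z).
\end{equation}
Its running time is $n^{O(1+\omega/\varepsilon^2+\log W)}$ times a polynomial in the length of the input.
\end{theorem}
\begin{proof}
Let $(\bm{\bar x},\bm{\bar z})$ minimize the right-hand side of \eqref{eq:guarantee}. We generate candidates and return the best one. The first candidate is $\bm x^\circ$ with the cheapest $\bm z\in Z$ that covers its support, if one exists. It is found by a shortest path computation, and it handles the case $\bm{\bar x}=\bm x^\circ$.

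Otherwise, since $\bm{\bar x}$ solves a linear system with a principal submatrix of $\bm Q+2\varepsilon\bm I$, we have $2^{-B}\le\|\bm{\bar x}-\bm x^\circ\|\le2^B$ for a computable integer $B$ that is polynomial in the input length. We try all powers of two $U$ in this range. One of them satisfies $\|\bm{\bar x}-\bm x^\circ\|\le U<2\|\bm{\bar x}-\bm x^\circ\|$.

Build the diagram for accuracy $\varepsilon/4$. The substitution $\bm x=\bm x^\circ+U\bm x'$ leads to $\bm o=-\bm x^\circ/U$ and to the convex problem
\begin{equation}\label{eq:convex}
\min_{(\bm r,\bm w)\in P(\bm o)}\ h(\bm x^\circ,\bm 0)+U(\bm d+\bm Q\bm x^\circ)^\top\bm x(\bm w)+\bm c^\top\bm z(\bm r)+\frac{U^2}2F(\bm r,\bm w).
\end{equation}
We skip $U$ if this problem is infeasible. For the correct $U$, Proposition~\ref{prop:complete} bounds its value by $h(\bm{\bar x},\bm{\bar z})+\varepsilon U^2/8$. Find a feasible point of \eqref{eq:convex} within $\varepsilon U^2/8$ of the optimum, round it and undo the substitution. By Proposition~\ref{prop:round}, the result is feasible for \eqref{eq:miqo} and has expected objective at most
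$$h(\bm{\bar x},\bm{\bar z})+\varepsilon U^2/4\le h(\bm{\bar x},\bm{\bar z})+\varepsilon\|\bm{\bar x}-\bm x^\circ\|^2 .$$
To remove the randomness, fix the $n$ choices of the selection from the top, never increasing the conditional expectation. Each conditional distribution is the rounding of another point of $P(\bm o)$, so \eqref{eq:expect} evaluates it exactly.

It remains to solve \eqref{eq:convex} to the stated accuracy in rational arithmetic. Each nonlinear term is a positive multiple of $t^2/r_a$, where $t$ is linear in $(\bm r,\bm w)$. On $P(\bm o)$ we have $|t|\le\Gamma r_a$ for a computable integer $\Gamma$ of polynomial length. Replace $t^2/r_a$ by the maximum of $2st-s^2r_a$ over the multiples $s$ of $\delta$ with $|s|\le\Gamma$. This lowers it by at most $\delta^2$, so a value of $\delta$ of polynomial length suffices. The maximum is attained at a grid point nearest to $t/r_a$. We thus obtain a linear program with a polynomial time separation oracle, which can be solved exactly in polynomial time \citep{gls}.
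\end{proof}

If $\bm Q\succeq\bm I$, the choice $\bm x^\circ=\bm 0$ gives additive error at most $\varepsilon\|\bm d\|^2$. For monitoring problems, centering at the data gives more.

\begin{corollary}\label{cor:monitor}
If $\bm R\succeq\bm 0$ has memory at most $\omega$, then a solution of \eqref{eq:monitor} with value at most $1+\varepsilon$ times the optimum can be computed in time $n^{O(1+\omega/\varepsilon^2)}$ times a polynomial in the length of the input.
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:ptas} with $\bm x^\circ=\bm y$ and accuracy $\varepsilon/2$. All terms of \eqref{eq:monitor} are nonnegative, so for an optimal $\bm x^*$ the quantity $\frac12\|\bm x^*-\bm y\|^2$ is at most the optimal value.
\end{proof}

For the filters of Example~\ref{ex:filters} the exponent is $O(1+\lambda^2/\varepsilon^2)$, whatever the window.

\subsection{Banded matrices and the online setting}

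For banded matrices, the shifting technique of \citet{baker} confines the exponent to the bandwidth.

\begin{corollary}\label{cor:banded}
Let $Z=\{0,1\}^n$, and let $\bm Q\succ\bm 0$ have bandwidth $k\ge1$ and memory at most $\omega$. For some integer $T=O(1+\sqrt\omega/\varepsilon)$, guarantee \eqref{eq:guarantee} is achieved by solving at most $T+n/(2k)$ instances of dimension at most $2kT$ with Theorem~\ref{thm:ptas}. For fixed $\omega$ and $\varepsilon$, the number of arithmetic operations is $n\,(2k)^{O(1+\omega/\varepsilon^2)}$ times a polynomial in the length of the longest input entry.
\end{corollary}
\begin{proof}
Take a rational $\gamma$ with $\sqrt\omega\le\gamma\le2\sqrt\omega$, and let $T=\lceil2\gamma/\varepsilon\rceil$. For $t\in[T]$, consider the cuts $\ell\equiv2kt\pmod{2kT}$ and their windows $[\ell-k+1,\ell+k]\cap[n]$. The windows of all cuts, over all $t$, are disjoint.

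Obtain $\bm Q^t$ from $\bm Q$ by deleting the entries that cross these cuts and adding $\gamma$ to the diagonal in their windows. The entries deleted at one cut form a symmetric matrix of norm at most $\gamma$ supported on its window. Hence $\bm Q^t\succeq\bm Q$ and $\sum_t(\bm Q^t-\bm Q)\preceq2\gamma\bm I$. The function
$$h_t(\bm x,\bm z)=h(\bm x,\bm z)+\tfrac12(\bm x-\bm x^\circ)^\top(\bm Q^t-\bm Q)(\bm x-\bm x^\circ)$$
dominates $h$. It separates over blocks of length at most $2kT$, each of memory at most $\omega$.

Apply Theorem~\ref{thm:ptas} with accuracy $\varepsilon/2$ to each block, and return the solution of the shift $t$ with the least value of $h_t$. For any feasible $(\bm x,\bm z)$, this value is at most
$$\frac1T\sum_{t=1}^Th_t(\bm x,\bm z)+\frac\varepsilon2\|\bm x-\bm x^\circ\|^2\le h(\bm x,\bm z)+\Big(\frac\gamma T+\frac\varepsilon2\Big)\|\bm x-\bm x^\circ\|^2 ,$$
and $\gamma/T\le\varepsilon/2$.
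\end{proof}

\begin{remark}
Suppose \eqref{eq:monitor} with filter \eqref{eq:ma} is solved repeatedly on the latest $n$ observations of a stream, and place the cuts in absolute time. A new observation changes the instance only within $O(k)$ periods of its two ends. Only $O(T)$ blocks must then be solved again, and the $T$ objective values can be kept as running sums. A $(1+\varepsilon)$-approximate solution, stored by blocks, is thus maintained with a number of operations per observation that does not depend on $n$. \hfill$\blacksquare$
\end{remark}

\section{Lower bounds}\label{sec:lower}

In this section $Z=\{0,1\}^n$. The \emph{semidefinite size} of a convex set is the least order of a linear matrix inequality whose solution set has it as an affine image. Up to a constant factor, it is a lower bound on the size of any linear or SOCP representation. The hypotheses ETH and Gap-ETH concern deterministic algorithms.

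\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following hold for all fixed rational $0<\varepsilon\le c_0$ and $\omega\ge\varepsilon^2/c_0$.
\begin{enumerate}
\item For infinitely many $n$ there is a matrix with $\bm I\preceq\bm Q\preceq3\bm I$ and $\omega(\bm Q)\le\omega$ for which every $\varepsilon$-formulation has semidefinite size at least $n^{c_0\omega/\varepsilon^2}$.
\item Under Gap-ETH, no algorithm with running time $O(n^{c_0\omega/\varepsilon^2})$ approximates \eqref{eq:monitor} within a factor $1+\varepsilon$ on all instances with $\bm 0\preceq\bm R\preceq2\bm I$, $\omega(\bm R)\le\omega$ and entries of $O(\log n)$ bits.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:schatten}
There is an absolute constant $\varepsilon>0$ with the following property. Fix $p>2$, and consider the matrices $\bm Q=\bm I+\bm R$ with $\bm 0\preceq\bm R\preceq2\bm I$ whose cut blocks all have Schatten $p$-norm at most one. For infinitely many $n$, one of them requires $\varepsilon$-formulations of semidefinite size $\exp(\Omega(\log^{p-1}n))$. Under ETH, problem \eqref{eq:monitor} over these matrices has no polynomial time $(1+\varepsilon)$-approximation algorithm.
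\end{theorem}

We use two results from the literature. For a graph $G$ on $m$ vertices and $\bm\phi\in\{0,1\}^m$, let $\alpha_\phi$ be the largest weight $\phi(S)$ of a stable set $S$, and let $\alpha(G)$ be its value for $\bm\phi=\bm 1$.

\begin{lemma}\label{lem:eth}
There are constants $D$ and $\gamma>0$ for which the following holds for the task of estimating $\alpha(G)/m$ within $\pm\gamma$ on graphs of maximum degree at most $D$. Under Gap-ETH, it cannot be done in time $O(2^{\delta m})$ for some $\delta>0$. Under ETH, it cannot be done in time $2^{O(m^{s})}$ for any $s<1$.
\end{lemma}

The first statement combines Gap-ETH \citep{dinur16,mr} with the linear-size reductions of \citet{py}. The second combines the same reductions with sparsification \citep{ipz} and the quasi-linear PCP theorem of \citet{dinur07}.

\begin{lemma}[{\citealp[Main Theorem 3(i)]{pp}}]\label{lem:pp}
For infinitely many $q$ there is a matrix over $\mathbb F_2$ with $q$ rows, three ones per row and a bounded number of ones per column, with the following property. Suppose a spectrahedron has a point for each assignment of the variables, and an affine function for each right-hand side, such that:
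\begin{itemize}
\item the function evaluated at the point is the number of satisfied equations;
\item if at most $0.6q$ equations can be satisfied, the function is at most $0.9q$ on the spectrahedron.
\end{itemize}
Then the spectrahedron has order $\exp(\Omega(q))$.
\end{lemma}

\subsection{Spreading a graph over many time scales}

We divide the interactions of a graph evenly among $J$ time scales. In the objective the scales add linearly, but in the memory they essentially add in squares. This lowers the memory by a factor $J$ and raises the dimension by a factor $2^J$.

\begin{proposition}\label{prop:spread}
Let $G$ have $m$ vertices and maximum degree at most $D$. Let $J\ge1$ be an integer, $0<\theta\le\frac14$ and $n=m2^J$. There is an explicit $n\times n$ matrix with $\bm I\preceq\bm Q\preceq3\bm I$ and the following properties.
\begin{enumerate}
\item Its memory is at most $192\theta^2m/J$, and its cut blocks have spectral norm at most $8\pi\theta/J$.
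\item For $\bm\phi\in\{0,1\}^m$, let $h_\phi$ be the objective of \eqref{eq:miqo} with $\bm d=-2\cdot\bm 1$ and $\bm c=\bm 1-\frac\theta D(\bm 1\otimes\bm\phi)$. Every feasible point has
$$h_\phi(\bm x,\bm z)\ge-\frac{\theta n}{Dm}\,\alpha_\phi-2\theta^2n .$$
If $S$ is a stable set and $\bm z^S=\bm 1\otimes\sum_{i\in S}\bm e_i$, then $h_\phi(\bm z^S,\bm z^S)=-\frac{\theta n}{Dm}\,\phi(S)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\bm A$ be the adjacency matrix of $G$. For $s\in[J]$, let $\bm E_s$ be the $2^J\times2^J$ circulant matrix that averages $2^s$ cyclically consecutive entries. Define
$$\bm T=\frac1J\sum_{s=1}^J\bm E_s^\top\bm E_s,\qquad \bm B=\bm T\otimes\frac{\bm A}D,\qquad\bm Q=2(\bm I+\theta\bm B).$$
The variables come in $2^J$ consecutive groups of $m$. Since $\|\bm B\|\le1$, we have $\bm I\preceq\bm Q\preceq3\bm I$.

\medskip\noindent\textbf{Cut blocks.} Entry $(a,b)$ of $\bm E_s^\top\bm E_s$ is at most $2^{-s}$, and it vanishes unless the cyclic distance between $a$ and $b$ is less than $2^s$. Thus, for $a\le b$,
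$$0\le T_{ab}\le\frac2J\left(\frac1{1+(b-a)}+\frac1{1+a+(2^J-b)}\right).$$
Fix $a_0$ and let $\bm C=(T_{ab})_{a\le a_0\le b}$. On this range, each of the two fractions is, up to reordering, a submatrix of the Hilbert matrix $(1/(1+i+j))_{i,j\ge0}$ with $i+j\le2^J$. Each has spectral norm at most $\pi$, by Hilbert's inequality, and squared Frobenius norm at most $1+\ln(2^J+1)\le3J$. Hence $\|\bm C\|\le4\pi/J$ and $\|\bm C\|_F^2\le48/J$. Every cut block of $\bm Q$ is a submatrix of $2\theta\,\bm C\otimes(\bm A/D)$ for some $a_0$. Since $\|\bm A/D\|\le1$ and $\|\bm A/D\|_F^2\le m$, the first property follows.

\medskip\noindent\textbf{Objective.} Let $\bm z$ have support $Y$, and let $\bm B_Y$ be the corresponding principal submatrix. Minimizing over $\bm x$ gives the value $\bm c^\top\bm z-\bm 1^\top(\bm I+\theta\bm B_Y)^{-1}\bm 1$. We have
$$(\bm I+\theta\bm B_Y)^{-1}=\bm I-\theta\bm B_Y+\theta^2\bm B_Y^2(\bm I+\theta\bm B_Y)^{-1},$$
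and the last term has norm at most $2\theta^2$. Therefore
$$h_\phi(\bm x,\bm z)\ge\theta\Big(\bm z^\top\bm B\bm z-\frac1D(\bm 1\otimes\bm\phi)^\top\bm z\Big)-2\theta^2n .$$
Let $\bm z_a\in\{0,1\}^m$ be the $a$-th group of $\bm z$, and let $\bm u_{st}=\sum_a(E_s)_{ta}\bm z_a$, a point of the unit cube. Since $\bm E_s$ is doubly stochastic, the expression in parentheses equals
$$\frac1{DJ}\sum_{s=1}^J\sum_{t=1}^{2^J}\big(\bm u_{st}^\top\bm A\bm u_{st}-\bm\phi^\top\bm u_{st}\big).$$
The function $\bm u^\top\bm A\bm u-\bm\phi^\top\bm u$ is multilinear, so its minimum over the cube is attained at a binary point. Removing an endpoint of an induced edge lowers the value, so this minimum is $-\alpha_\phi$. This proves the inequality. The equality follows by substitution, since $(\bm z^S)^\top\bm B\bm z^S=0$.
\end{proof}

\subsection{The reductions}

Given constants $D\ge1$ and rational $0<\gamma\le1$, and $\varepsilon\le\gamma^2/(16D^2)$, we use Proposition~\ref{prop:spread} with $\theta=4D\varepsilon/\gamma$. Then $\theta\le\frac14$ and
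\begin{equation}\label{eq:gap}
2D\Big(\theta+\frac\varepsilon\theta\Big)\le\gamma .
\end{equation}

\begin{lemma}\label{lem:reduce}
With this choice of $\theta$, the following hold for every $J$.
\begin{enumerate}
\item The value of a $(1+\varepsilon)$-approximate solution of \eqref{eq:monitor} with $\bm R=\bm Q-\bm I$, $\bm y=2\cdot\bm 1$ and $\mu=1-\theta/D$ determines $\alpha(G)/m$ within $\pm\gamma$.
\item For $\gamma=1/32$ and an absolute constant $D$, there are arbitrarily large graphs $G$ for which every $\varepsilon$-formulation for $\bm Q$ has semidefinite size $\exp(\Omega(m))$. The implied constant is absolute.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first claim the objective is $2n+h_{\bm 1}$, and its optimal value is at most $2n$. By Proposition~\ref{prop:spread}, the approximate value differs from $2n-\theta n\alpha(G)/(Dm)$ by at most $2\theta^2n+2\varepsilon n$. Multiply by $D/(\theta n)$ and use \eqref{eq:gap}.

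For the second claim, let $G$ be the conflict graph \citep{fglss} of the system in Lemma~\ref{lem:pp}. It has a vertex for each equation and each assignment of its three variables, so $m=8q$. Two vertices are adjacent if they disagree on a variable, so the degree is bounded. An assignment of all variables gives a stable set $S$ with one vertex per equation. A right-hand side gives weights $\bm\phi$ that mark the vertices satisfying their equation. Then $\phi(S)$ is the number of satisfied equations, and $\alpha_\phi$ is the largest number that can be satisfied.

Let $K$ be an $\varepsilon$-formulation. For each such $S$ it contains the point with $\bm x=\bm z^S/\sqrt n$, $\bm z=\bm z^S$ and $x_0=\bm x^\top\bm Q\bm x+\varepsilon$. With $\bm c$ and $\bm d$ as in Proposition~\ref{prop:spread}, consider the affine function
$$\frac{Dm}{\theta n}\Big(\frac{\varepsilon n}2-\sqrt n\,\bm d^\top\bm x-\bm c^\top\bm z-\frac{n}2x_0\Big).$$
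It equals $\phi(S)$ at the point of $S$. On $X_{Q,Z}$ the expression in parentheses is at most $\varepsilon n/2-h_\phi(\sqrt n\,\bm x,\bm z)$. By Proposition~\ref{prop:spread} and \eqref{eq:gap}, the function is at most $\alpha_\phi+\gamma m=\alpha_\phi+q/4$ on $X_{Q,Z}$, and hence on $K$. This is below $0.9q$ when $\alpha_\phi\le0.6q$. Lemma~\ref{lem:pp} therefore applies to any spectrahedron that has $K$ as an affine image.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $J=\lceil192\theta^2m/\omega\rceil$, so that $\omega(\bm Q)\le\omega$. Since $\theta=O(\varepsilon)$, for all large $m$ we have
$$\log_2n=J+\log_2m=O(\varepsilon^2m/\omega),$$
with an absolute constant. The second claim of Lemma~\ref{lem:reduce} then gives semidefinite size $n^{\Omega(\omega/\varepsilon^2)}$.

For the running time, take $D$ and $\gamma$ from Lemma~\ref{lem:eth}. The entries of the instance have $O(\log n)$ bits. Since $c_0\omega/\varepsilon^2\ge1$, building the instance, running the supposed algorithm and evaluating its output take time $n^{O(c_0\omega/\varepsilon^2)}=2^{O(c_0m)}$. For small $c_0$, the first claim of Lemma~\ref{lem:reduce} then contradicts Lemma~\ref{lem:eth}.
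\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:schatten}]
Fix a rational $\varepsilon$ small enough for both reductions. By Proposition~\ref{prop:spread}, the $p$-th power of the Schatten $p$-norm of a cut block is at most
$$\Big(\frac{8\pi\theta}J\Big)^{p-2}\cdot\frac{192\theta^2m}J .$$
This is at most one for some $J=O(m^{1/(p-1)})$, and then $\log n=O(m^{1/(p-1)})$. The second claim of Lemma~\ref{lem:reduce} gives semidefinite size $\exp(\Omega(\log^{p-1}n))$. By the first claim, a polynomial time algorithm would estimate $\alpha(G)/m$ within $\pm\gamma$ in time $2^{O(m^{1/(p-1)})}$. Since $p>2$, this contradicts Lemma~\ref{lem:eth}.
\end{proof}

\end{document}
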